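# Fastest Consensus Weights Can Be Exponentially Slow under Probabilistic Quantization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Weights for distributed averaging are usually chosen to minimize the second largest eigenvalue modulus (SLEM), and the minimizer often has negative entries. We show that under probabilistic quantization this choice can delay exact consensus exponentially. We assume symmetric weights, independent uniform data on a fixed interval and, unless stated otherwise, a quantizer of unbounded range. On locally sparse networks of bounded degree with $N$ nodes, we give an explicit condition on the weights that forces consensus time $e^{\Omega(N)}$. For every $\varepsilon>0$, this yields networks with optimal SLEM at most $\varepsilon$ on which *every* weight matrix with SLEM at most $1-\varepsilon$ has exponential consensus time and mean square error. Metropolis weights need only $O(N^2)$ expected steps on these networks. On the symmetric star with $n$ tails of fixed length, the optimal weights need $\exp(\Omega(n^{1/3}))$ steps, with or without saturation. For tails of length one and unbounded range, the exponent $1/3$ is exact.

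## I. INTRODUCTION

In distributed averaging, every node repeatedly replaces its state by a weighted combination of the states in its neighborhood. With exact arithmetic the convergence rate is the SLEM of the weight matrix. Minimizing it is the Fastest Distributed Consensus (FDC) problem [2], which places no restriction on the signs of the weights.

Real nodes store and send quantized values, so one needs to know whether the FDC weights keep their advantage after quantization. Jafarizadeh and Jamalipour [1] took up this question after giving closed-form optimal weights for the symmetric, Complete-Cored Symmetric (CCS) and $K$-Cored Symmetric (KCS) star networks. They simulated probabilistic quantization on networks with seven to nine nodes and recorded the time to exact consensus. They concluded that the optimal weights remain faster than the usual alternatives.

We prove that this conclusion fails on large networks, including the symmetric star itself. With nonnegative weights, the range of the states never grows, and the expected consensus time is polynomial in the number of nodes and the inverse spectral gap. With negative weights, rounding errors can reproduce. Consensus still occurs almost surely, but it may have to wait for an exponentially unlikely event. During the wait, the network average drifts away from the average of the data.

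There are three main results.

1. On locally sparse networks of bounded degree, we give a condition on the entries of the weight matrix that forces exponential consensus time. For constant weights on a random $d$-regular graph, the condition takes effect within a factor $d/(d-2)$ of the edge weight at which the self-weights turn negative.
2. There are bounded-degree networks on which every spectrally good weight matrix is exponentially slow, while the spectrally poor Metropolis weights take polynomial time.
3. On the symmetric star with $n$ tails of fixed length, a single negative self-weight forces consensus time $\exp(\Omega(n^{1/3}))$. For tails of length one we prove a matching upper bound, up to logarithmic factors in the exponent.

All results concern symmetric weights, independent uniform data on a fixed interval, and a quantizer of unbounded range. The lower bound for the star also holds for the saturating quantizer used in [1].

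Section II reviews earlier work and Section III defines the algorithm. Section IV states the results and Section V proves them. Section VI treats saturation, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] formulated the FDC problem as a semidefinite program and observed that optimal weights can be negative. The version with nonnegative weights is the fastest mixing Markov chain problem [3].

Aysal, Coates and Rabbat [4] introduced averaging with probabilistic quantization. For doubly stochastic weights, they proved almost sure consensus and unbiasedness, and bounded the mean square error. Other quantized schemes preserve the sum [5], round down with nonnegative weights [6], or use decreasing gains [7]. For a deterministic scheme, [8] shows that badly chosen weights can cause cycles. Absorption and metastability caused by rounding are studied in [9] for Gaussian random dynamical systems. We know of no earlier superpolynomial lower bound for the algorithm of [4] under FDC weights.

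Several of our tools have precedents. Deducing exponential survival from the expansion of small sets is familiar for contact-type processes [10]. Our dynamics is not monotone, and the new step is to find a self-reproducing set of fair coin tosses inside it. We use Chebyshev polynomials on the hypercube as in [11]. The balance that produces the exponent $1/3$ resembles the one for branching Brownian motion with absorption [12].

## III. QUANTIZED CONSENSUS AVERAGING ALGORITHM

A *weight matrix* on a graph with $N$ nodes is a real symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and $W_{ij}=0$ for distinct nonadjacent $i,j$. Its SLEM is $\rho=\|W-J\|_2$, where $J=\mathbf 1\mathbf 1^T/N$. It is *optimal* if it minimizes $\rho$. The Metropolis matrix gives the edge $ij$ the weight $1/(1+\max(d_i,d_j))$, where $d_i$ is the degree of $i$. All its entries are nonnegative.

We take the quantization step as the unit. The quantizer $Q(u)$ returns $\lfloor u\rfloor+1$ with probability $u-\lfloor u\rfloor$, and $\lfloor u\rfloor$ otherwise. The algorithm is

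$$x(t+1)=Q(Wx(t)),\tag{1}$$

with all roundings independent. The data are independent and uniform on $[0,L]$, for a fixed integer $L\ge1$, and $x(0)$ is obtained by applying $Q$ to them. The *saturated* algorithm also clips every output to $[0,L]$. Saturation is absent unless mentioned.

The *consensus time* $T$ is the first time at which all states are equal. Writing $\bar x$ for the mean of the coordinates of $x$, set

$$\mathrm{MSE}=\mathbb E\big(\bar x(T)-\bar x(0)\big)^2 .$$

A prime denotes the value after one step, and $\Delta$ denotes the increment. One-step expectations are conditional on the current state. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. Node $j$ has input $u_j=(Wx)_j$ and rounding error $\xi_j=x'_j-u_j$. The error has mean zero and variance $\varphi_j$, where $\langle u_j\rangle/2\le\varphi_j\le\langle u_j\rangle$.

The disagreement $V(x)=\|x-\bar x\mathbf 1\|_2^2$ satisfies

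$$\mathbb EV'\le\rho^2V+\sum_j\varphi_j.\tag{2}$$

Also $x(t)-\bar x(t)\mathbf 1=(W^t-J)x(0)+\sum_{s=1}^t(W^{t-s}-J)\xi(s)$. For $\rho<1$, the Azuma–Hoeffding inequality therefore gives

$$\mathbb P\Big(|x_j(t)-\bar x(t)|>\rho^t\sqrt{V(x(0))}+y\Big)\le2e^{-2(1-\rho^2)y^2}.\tag{3}$$

The following baseline is proved in Appendix A.

**Proposition 1.** *If $\rho<1$, then $\mathbb ET<\infty$ and*

$$(1-\rho^2)\,\mathbb ET\le NL^2/2+2N^2\,\mathrm{MSE}.\tag{4}$$

*If $W$ is also nonnegative, then $\mathrm{MSE}\le L^2/4$ and $\mathbb ET\le N^2L^2/(1-\rho^2)$.*

## IV. MAIN RESULTS

### A. Locally Sparse Networks

Call a graph *$(\kappa,\delta)$-sparse* if every set $X$ of at most $\delta N$ nodes spans at most $(1+\kappa)|X|$ edges. For each $\kappa>0$, a random regular graph of fixed degree has this property with high probability, for some $\delta>0$. Put $\omega_j=\max_{i\ne j}\langle W_{ij}\rangle$.

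**Theorem 1.** *Fix an integer $\bar d$ and $\eta,\delta\in(0,1]$, and let $\kappa=\eta/(8\bar d+8)$. There is $c>0$ such that the following holds for large $N$. Let $W$ be a weight matrix on a $(\kappa,\delta)$-sparse graph with degrees at most $\bar d$. If*

$$\sum_{i,j}\langle W_{ij}\rangle\ge(1+\eta)N+4\sum_j\omega_j,\tag{5}$$

*then*

$$\mathbb P(T\le e^{cN})\le e^{-cN}.\tag{6}$$

**Remark 1.** Suppose all $|W_{ij}|\le1/2$. Then (5) says that the negative entries have total modulus at least $2\sum_j\omega_j+\eta N/2$. When individual edge weights are small, a small amount of negative weight per node suffices.

**Remark 2.** Put a fixed weight $w_0$ on every edge of a random $d$-regular graph, with $d\ge36$. For $0<w_0\le3/(2d)$, the SLEM is bounded away from one with high probability [14]. If $w_0\le1/d$, Proposition 1 gives $\mathbb ET=O(N^2)$. If $1/(d-2)<w_0\le 3/(2d)$, Theorem 1 gives (6).

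### B. Optimal Weights on Networks of Bounded Degree

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $\bar d$, $c>0$ and graphs with arbitrarily large $N$ and degrees at most $\bar d$ such that:*

*(a) the optimal SLEM is at most $\varepsilon$;*

*(b) every weight matrix with SLEM at most $1-\varepsilon$ satisfies (6) and $\mathrm{MSE}\ge e^{cN}$;*

*(c) the Metropolis weights satisfy $\mathbb ET=O(N^2)$ and $\mathrm{MSE}\le L^2/4$.*

The graphs are random blow-ups. Given a connected graph $H$, form $H(d,M)$ as follows. Replace each node by a cluster of $M$ nodes. Replace each edge by $d$ independent uniform perfect matchings between the two clusters.

A weight matrix $W_H$ on $H$ has a *lift* to $H(d,M)$. Each node inherits the self-weight of its cluster, and each matching edge receives $1/d$ of the original edge weight. Parallel edges are merged and their weights added.

**Corollary 1.** *Let $W_H$ be optimal on $H$ and have a negative entry. Suppose its self-weights have moduli at most $1/2$ and less than its SLEM. Fix $d$ large. With probability tending to one as $M\to\infty$, the lift of $W_H$ is optimal on $H(d,M)$ and satisfies (6), while the Metropolis weights have $\mathbb ET=O(N^2)$.*

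*Example.* The symmetric, CCS and KCS stars simulated in [1], with the optimal weights given there, all meet these hypotheses. Their negative self-weights are $-1/5$, $-1/6$ and $-1/14$, respectively.

### C. Symmetric Star Topology

The symmetric star consists of a hub joined to one end of each of $n$ paths with $m$ nodes, called tails. By [1], the optimal weights are $w=2/(n+2)$ on the hub edges and $1/2$ on the other edges. Their SLEM is $\cos\theta$, where $\theta$ is the least positive root of $\tan(m\theta)\tan(\theta/2)=2/n$; this is equation (5) of [1] rearranged. For fixed $m$, it follows that $1-\rho$ has order $1/n$.

**Theorem 3.** *Fix $m\ge1$. There is $c>0$ such that, for large $n$, the optimal weights have the following properties.*

*(a) With or without saturation, $\mathbb P\big(T\le e^{cn^{1/3}}\big)\le e^{-cn^{1/3}}$. Without saturation, also $\mathrm{MSE}\ge e^{cn^{1/3}}$.*

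*(b) For $m=1$ and without saturation, $\mathbb ET\le\exp\big(n^{1/3}(\ln n)^{10}\big)$.*

**Remark 3.** Each Metropolis edge weight on the star is at least half the optimal one, and each Metropolis self-weight is at least $1/(n+1)$. So the Metropolis weights have $1-\rho=\Omega(1/n)$, and Proposition 1 gives $\mathbb ET=O(n^3)$ for them.

**Remark 4.** The exponent has an informal explanation. The hub has self-weight close to $-1$, so an error at the hub oscillates and keeps disturbing the tails. For consensus at level zero, the hub must be mostly quiet for about $n$ steps. At each step it is disturbed with probability about $|S|/n$, where $S$ is the sum of its neighbors' states. Confining the fluctuating sum $S$ to $[-\sigma,\sigma]$ has probability about $e^{-n/\sigma^2}$. Avoiding the disturbances then has probability about $e^{-\sigma}$. The two balance at $\sigma=n^{1/3}$.

## V. PROOF OF MAIN RESULTS

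The letters $c,C$ denote positive constants that do not depend on the size of the network.

### A. Proof of Theorem 1

Let $B_{ij}=\langle W_{ij}\rangle$.

*Selecting the nodes.* Let $\nu\in[0,1]^N$ maximize

$$\nu^TB\nu-\|\nu\|_2^2-\sum_j(4\omega_j+\eta/2)\nu_j,$$

and let $U$ be its support. By (5), the value at $\mathbf 1$ is at least $\eta N/2$. Since $\nu^TB\nu\le(\bar d+1)|U|/2$, we get $|U|\ge\eta N/(\bar d+1)$. For $j\in U$ the $j$-th partial derivative is nonnegative, so

$$(B\nu)_j\ge\nu_j+2\omega_j+\eta/4.\tag{7}$$

Put $\mu_j=\nu_j+\eta/16$ for $j\in U$, and $\mu(A)=\sum_{j\in A}\mu_j$.

*Expansion.* We claim that every $A\subseteq U$ with $(\bar d+1)|A|\le\delta N$ satisfies

$$\sum_{i\in U}\mu_i\max_{j\in A}B_{ij}\ge\mu(A)+\eta|A|/16.\tag{8}$$

Let $X$ consist of $A$ and its neighbors. By sparsity, we can delete at most $\kappa|X|\le\eta|A|/8$ edges from the graph induced on $X$ so that every component has at most one cycle. Orient the remaining edges so that every node has at most one outgoing edge.

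In the sum $\sum_i\sum_{j\in A}\nu_iB_{ij}$, keep at most one term for each $i$. If $i\in A$, keep the term $j=i$. Otherwise keep the term of the outgoing edge of $i$, if there is such a term.

Each discarded term belongs to a deleted edge or to the outgoing edge of a node of $A$. Each edge carries at most two terms. The discarded terms therefore total at most $\eta|A|/8+2\sum_{j\in A}\omega_j$. By (7), the kept terms total at least $\sum_{j\in A}\nu_j+\eta|A|/8$. This proves (8).

*Reproduction of coin tosses.* The quantizer can be implemented in two stages. With probability $2\langle u\rangle$, the node *tosses* a fair coin to choose between $\lfloor u\rfloor$ and $\lfloor u\rfloor+1$. Otherwise it takes the nearest integer. Let $A_t$ be the set of nodes of $U$ that toss when $x(t)$ is formed.

Suppose $\mu(A_t)\ge c_1N$, where $c_1$ is a small constant. By a fixed rule, choose a minimal $A\subseteq A_t$ with $\mu(A)\ge c_1N$. Then

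$$c_1N/2\le|A|\le16(c_1N+2)/\eta,$$

so (8) applies. Condition on all randomness up to time $t$ except the outcomes of the time-$t$ coins of $A$. These coins remain independent and fair.

Changing the coin of $j\in A$ changes the next input $u_i$ by $\pm W_{ij}$. For every real $u$,

$$\langle u\rangle+\langle u+W_{ij}\rangle\ge\langle W_{ij}\rangle.$$

Averaging over this one coin shows that $i$ tosses at time $t+1$ with probability at least $B_{ij}$, whatever the other states are. This holds for every $j\in A$. By (8),

$$\mathbb E\,\mu(A_{t+1}\cap X)\ge c_1N+\eta|A|/16.$$

The variable $\mu(A_{t+1}\cap X)$ is a function of the $|A|$ coins and of at most $(\bar d+1)|A|$ independent uniform variables that decide who tosses. Changing one of these changes it by at most $2(\bar d+1)$. The bounded differences inequality gives $\mu(A_{t+1})\ge c_1N$ with probability at least $1-e^{-cN}$.

At time zero the nodes toss independently with probability $1/2$. For small $c_1$, we thus have $\mu(A_0)\ge c_1N$ with probability at least $1-e^{-cN}$. Nobody tosses after consensus. Hence $\mathbb P(T\le t)\le(t+2)e^{-cN}$, which gives (6) with a smaller $c$. ∎

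### B. Proofs of Theorem 2 and Corollary 1

The next lemma is proved in Appendix B.

**Lemma 1.** *Fix $H$, $W_H$, $d\ge3$ and $\kappa>0$. Let $\Lambda$ be the largest absolute row sum of $W_H$. There is $\delta>0$ such that, with probability tending to one, $H(d,M)$ is $(\kappa,\delta)$-sparse, has $o(M)$ merged edges, and the lift has SLEM at most*

$$\max\Big\{\rho(W_H),\ \max_a|(W_H)_{aa}|+3\Lambda/\sqrt d\Big\}.\tag{9}$$

We first dispose of the claims about Metropolis weights. Suppose a graph with degrees at most $\bar d$ carries a weight matrix $W$ with SLEM $\rho<1$. Let $\mathcal L$ be its unweighted Laplacian. Since $W_{ij}\le1$,

$$I-W\preceq\mathcal L\preceq(\bar d+1)(I-W_{\rm Met}).$$

The Metropolis self-weights are at least $1/(\bar d+1)$. Together these facts give $1-\rho(W_{\rm Met})\ge(1-\rho)/(\bar d+1)$. In both constructions below, $\rho$ is bounded away from one, so Proposition 1 gives the stated bounds.

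*Proof of Theorem 2.* Fix an integer $q\ge12/\varepsilon$ and put $k=q^3$. Let $H$ have node set $\{-1,1\}^k$, with two nodes adjacent when their Hamming distance is at most $q^2$.

The simple random walk matrix $P$ of the hypercube has eigenvalues $1-2j/k$ for $0\le j\le k$, and the eigenvalue one is simple. Let $\mathcal T$ be the Chebyshev polynomial of the first kind of degree $q^2$. Then

$$W_H=\frac{\mathcal T(P+(2/k)I)}{\mathcal T(1+2/k)}$$

is a weight matrix on $H$. We have $|\mathcal T|\le1$ on $[-1,1]$, and $\mathcal T(1+2/k)\ge1+2q^4/k=1+2q$. Thus $\rho(W_H)\le1/(1+2q)$. Every self-weight has modulus at most $\rho(W_H)+2^{-k}\le\varepsilon/2$.

Take $d$ large and take a graph $H(d,M)$ satisfying Lemma 1, with $\kappa$ as required by Theorem 1 for $\eta=1$. Then (9) gives (a).

Let $W$ be any weight matrix on this graph with SLEM at most $1-\varepsilon$. Each hypercube coordinate defines a vector $\chi\in\{-1,1\}^N$ orthogonal to $\mathbf 1$, and

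$$\varepsilon N\le\chi^T(I-W)\chi=2\sum_{i,j:\ \chi_i\ne\chi_j}W_{ij}.$$

Adjacent nodes differ in at most a fraction $1/q$ of the coordinates. Averaging over the coordinates gives $\sum_{i,j}|W_{ij}|\ge\varepsilon qN/2\ge6N$.

For all real $u$ we have $\langle u\rangle\ge|u|-2u^2$. Moreover $\sum_{i,j}W_{ij}^2\le N$, because $\|W\|_2\le1$. Hence $\sum_{i,j}\langle W_{ij}\rangle\ge4N$. Since $\omega_j\le1/2$, condition (5) holds with $\eta=1$. Theorem 1 and (4) give (b). ∎

*Proof of Corollary 1.* Take any weight matrix on $H(d,M)$ and compress it to the vectors that are constant on clusters. The result is a weight matrix on $H$ with no larger SLEM. So the optimal SLEM on $H(d,M)$ is at least $\rho(W_H)$. For large $d$, the lift attains this value by (9).

The lift $W$ satisfies

$$\sum_{i,j}\langle W_{ij}\rangle\ge M\sum_{a,b}|(W_H)_{ab}|-o(N),\qquad\sum_j\omega_j\le N/d+o(N).$$

Since $W_H$ has a negative entry, $\sum_{a,b}|(W_H)_{ab}|$ exceeds the number of nodes of $H$. Thus (5) holds for some $\eta>0$ when $d$ is large. ∎

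### C. Proof of Theorem 3(a) without Saturation

Let $x_0$ be the state of the hub and $z_i\in\mathbb Z^m$ the state of tail $i$. Let $y_i=z_{i,1}$ be the entry next to the hub. Put

$$S=\sum_iy_i,\qquad\Gamma=w\sum_i|x_0-y_i|.$$

Let $P$ now be the weight matrix of an isolated tail with edge weights $1/2$; for $m=1$, $P=1$. The inputs of the hub and of tail $i$ are

$$u_0=-x_0+w(S+2x_0),\qquad Pz_i+w(x_0-y_i)e_1.\tag{10}$$

Let $v$ be the sum of $\varphi_j$ over all tail nodes. Write $\operatorname{osc}z=\max_kz_k-\min_kz_k$.

**Lemma 2.** *There is a seminorm $r$ on $\mathbb R^m$ with $\operatorname{osc}z\le r(z)\le C\operatorname{osc}z$ such that $R=\sum_ir(z_i)$ satisfies*

$$\mathbb ER'\le(1-c_1)R+C_1\Gamma,\qquad v\le C(R+\Gamma).$$

*Proof.* The bound on $v$ follows from (10) and $\varphi_j\le|u_j-x_j|$. For $m=1$, take $r=0$.

For $m\ge2$, let $g_{kl}$ be the expected meeting time of two independent $P$-chains started at $k$ and $l$. It is finite, since $P$ is irreducible and aperiodic. Put $r(z)=\sum_{k,l}g_{kl}|z_k-z_l|$.

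For integer $z$ and convex $\psi$, Jensen's inequality for the piecewise linear interpolant of $\psi$ gives $\mathbb E\psi(Q((Pz)_k))\le\sum_aP_{ka}\psi(z_a)$. Apply this in two distinct coordinates and use the symmetry of $P$:

$$\mathbb E\,r(Q(Pz))\le\sum_{a,b}|z_a-z_b|\sum_{k,l}P_{ak}P_{bl}g_{kl}=r(z)-\sum_{a,b}|z_a-z_b|.$$

The right side is at most $(1-c_1)r(z)$. Finally, under the monotone coupling, shifting an input by $s$ changes the output by $|s|$ in mean. This accounts for the term $C_1\Gamma$. ∎

*Regular states.* Choose $C_2\ge1$ so that $R\le C_2n$ for all possible initial states. Call a state *regular* if $R\le C_2n$ and $\operatorname{osc}x\le n^{0.9}$.

In a regular state, $\Gamma\le2n^{0.9}$. Each tail contributes to $R'$ an independent term of bounded range. Lemma 2 and Hoeffding's inequality give $\mathbb P(R'>C_2n)\le e^{-cn}$. Together with (3), this shows that

$$\mathbb P(\text{some state up to time }t\text{ is irregular})\le(t+1)e^{-\sqrt n}.\tag{11}$$

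*The potential.* Fix a candidate consensus level and translate it to zero. Let $b_i$ be the sum of the entries of $z_i$, and put $Y=\sum_ib_i$ and $D=\sum_i|b_i|$. Then

$$\sum_i|y_i|\le D+R,\qquad|S-Y/m|\le R.\tag{12}$$

Fix $\gamma>0$ with $\gamma C_1\le1/8$ and $\gamma C_2\le1/16$. We will choose a large constant $K$ and then a small constant $\delta<1/100$. Define

$$f(s)=\frac{K^5}{K^2+\sqrt{1+s^2}},\qquad\sigma=(4wK^5)^{-1/3},\qquad h(Y)=\sigma^2f(Y/\sigma).$$

Thus $\sigma$ has order $n^{1/3}$, and $\max h$ has order $n^{2/3}$. Direct calculation gives

$$h''(Y)\le\frac2K-\frac K{45}\mathbf 1_{\{|Y|\le2\sigma\}},\qquad|h'|\le\frac h\sigma,\qquad h(Y+s)\le h(Y)\Big(1+\frac{|s|}\sigma\Big),\tag{13}$$

$$w|Y|h(Y)\le\frac14\ \text{ for all }Y,\qquad w|Y|h(Y)\ge\frac1{4K^5}\ \text{ for }|Y|\ge\sigma.\tag{14}$$

Here primes on $h$ denote derivatives. The potential is

$$\Psi=D-\gamma R-F,\qquad F=h(Y)\mathbf 1_{\{x_0=0\}}.$$

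The *barrier* is the set of regular states with $\delta n\le\Psi\le3\delta n$.

**Lemma 3.** *There is $\lambda$ of order $n^{-2/3}$ such that $\mathbb Ee^{-\lambda\Delta\Psi}\le1$ throughout the barrier.*

*Proof.* In the barrier, $\delta n\le D\le4\delta n+\gamma R\le n/8$. By (12), $w\sum_i|y_i|\le8\delta+2wR$.

We have $\mathbb Eb_i'=b_i+w(x_0-y_i)$, and at most $D$ of the $b_i$ are nonzero. Hence

$$\mathbb ED'\ge D+w(n-2D)|x_0|-w\sum_i|y_i|.$$

Here $w(n-2D)\ge5/4$. With $c_2=\gamma c_1/2$, Lemma 2 now gives

$$\mathbb E\Delta(D-\gamma R)\ge|x_0|+c_2R-9\delta.\tag{15}$$

Put $\Xi=1+|x_0|+R$. We first show that $\mathbb E\Delta\Psi\ge c\,\Xi$.

*Case $x_0\ne0$.* By (10), $\mathbb P(x_0'=0)\le w(|S|+2)$. The hub is rounded independently of the tails, and $\mathbb E|\Delta Y|\le\Gamma+2v\le C\Xi$. By (12)–(14) and $w\max h=o(1)$,

$$\mathbb EF'\le w(|Y|+R+2)\,\mathbb Eh(Y')\le\tfrac14+o(1)\,\Xi.$$

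Together with (15), this gives the claim.

*Case $x_0=0$.* The hub leaves zero with probability $p=\min(1,w|S|)$. We have $\mathbb E\Delta Y=-wS$ and $\mathbb E(\Delta Y)^2\le C_3(\delta+R)$, where $C_3$ does not depend on $K$ or $\delta$. Also

$$-\mathbb E\Delta F=p\,h(Y)-(1-p)\,\mathbb E\big(h(Y')-h(Y)\big).$$

Apply Taylor's formula and (13), using that $\Delta Y$ is an integer. The first-order term costs at most $p\,h(Y)/\sigma$, so

$$-\mathbb E\Delta F\ge\frac{p\,h(Y)}2-\frac{C_3(\delta+R)}K+\frac{(1-p)K}{90}\mathbf 1_{\{|Y|\le\sigma\}}\mathbb P(\Delta Y\ne0).\tag{16}$$

Take $K$ with $C_3/K\le\min(1,c_2/2)$. Then $\mathbb E\Delta\Psi$ is at least $c_2R/2-10\delta$ plus the two nonnegative terms of (16). If $R>0$, then $R\ge1$, and the claim holds for small $\delta$.

If $R=0$, every tail is constant and $S=Y/m$. Only the first node of a tail can change, with probability $w|y_i|$. These probabilities sum to $wD/m\in[\delta/m,1/4]$. Thus $p\le1/4$, and exactly one tail changes with probability at least $3\delta/(4m)$. There are two possibilities.

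- If $|Y|\le\sigma$, the last term of (16) is at least $K\delta/(160m)$. This exceeds $11\delta$ for large $K$.
- If $|Y|>\sigma$, the first term is at least $1/(8mK^5)$, by (14). This exceeds $11\delta$ for small $\delta$.

In either case $\mathbb E\Delta\Psi\ge\delta$, which proves the claim.

It remains to control the fluctuations. The increment $\Delta(D-\gamma R)$ is a sum of independent terms of bounded range, with total variance at most $Cv\le C\Xi$. For the hub term,

$$|\Delta F|\le Cn^{2/3},\qquad\mathbb E(\Delta F)^2\le Cn^{2/3}\,\Xi.$$

Indeed, the second moment is at most $(\max h)\mathbb EF'$ if $x_0\ne0$. If $x_0=0$, it is at most $p\,h(Y)^2+C\sigma^2\mathbb E(\Delta Y)^2$, and $p\,h(Y)\le C\Xi$.

Separate the two increments by Cauchy–Schwarz, and use $e^s\le1+s+s^2$ for $|s|\le1$. For $\lambda$ a small multiple of $n^{-2/3}$, we obtain

$$\ln\mathbb Ee^{-\lambda\Delta\Psi}\le\big(-c\lambda+C\lambda^2n^{2/3}\big)\Xi\le0.\qquad∎$$

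*Crossing the barrier.* Initially the $b_i$ are independent and $\mathbb P(b_i=0)\le1/2$. With probability $1-e^{-cn}$, we therefore have $D\ge n/3$ and $\Psi>3\delta n$. At consensus on level zero, $\Psi\le0$.

In any regular state, $\mathbb E\Delta(D-\gamma R)\ge-C\Gamma=-o(n)$ and $|\Delta F|=o(n)$. By Hoeffding's inequality, a jump from $\Psi>3\delta n$ to $\Psi<2\delta n$ has probability at most $e^{-cn}$.

From a barrier state with $\Psi\ge2\delta n$, Lemma 3 and optional stopping show that the barrier is left with $\Psi<\delta n$ with probability at most $e^{-\lambda\delta n}$.

Sum over the possible last times at which $\Psi>3\delta n$. The probability of reaching consensus on the chosen level by time $t$, through regular states, is at most $(t+1)e^{-cn^{1/3}}$.

The mean $\bar x$ moves by at most one per step, so at most $2t+L+1$ levels are reachable. Adding (11) gives

$$\mathbb P(T\le t)\le C(t+1)^2e^{-cn^{1/3}}.$$

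This proves the time bound. The MSE bound follows from (4). ∎

### D. Proof of Theorem 3(b)

Now $m=1$, so the tails are leaves, $N=n+1$ and $\rho=1-w$. Put $\ell=\ln n$, $Z=x_0+S$ and $a=x_0-Z/N$. By (10),

$$\Delta Z=\sum_j\xi_j,\qquad a'=-\rho a+\xi_0-\Delta Z/N,\qquad\varphi_0\le w|Z+x_0|.\tag{17}$$

Suppose $\operatorname{osc}x\le n/4$. Then leaf $i$ moves one unit toward the hub with probability $w|x_0-y_i|$, and otherwise stays put. So $\Gamma/2\le v\le\Gamma$, and $v\ge w/2$ away from consensus.

If also $|Z|\le n/2$, then $\varphi_0\le2v$. For $x_0=0$ this follows from (17). For $x_0\ne0$ it follows from $\Gamma\ge w|Nx_0-Z|\ge1/2$.

*Change of measure.* To *tilt* a node by $\theta\in[-1,1]$, replace its probability $p$ of rounding up by $p+\theta p(1-p)$. Then $\mathbb E\xi=\theta\varphi$ and $\mathbb E\xi^2\le2\varphi$. The relative entropy of this rounding is at most $\theta^2\varphi$.

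Call the relative entropy of a whole modified run its *cost*. By the data processing inequality, an event with modified probability at least $1/2$ has true probability at least $\frac14e^{-2\,\mathrm{cost}}$.

Suppose a set $I$ of nodes is tilted by $-\beta s(t)$, where $0<\beta\le1$ and $s(t)=\pm1$ is determined before the rounding. The inequality $e^s\le1+s+s^2$ shows that $\exp\big(\frac\beta2\sum_ts(t)\sum_{j\in I}\xi_j(t)\big)$ is a supermartingale. Therefore, with probability $1-o(1)$, every time interval within $n^3$ steps satisfies

$$\sum_ts(t)\sum_{j\in I}\xi_j(t)\le\ell^2/\beta.\tag{18}$$

We set $\operatorname{sgn}0=1$. Define

$$\sigma(\alpha)=\sqrt\alpha\,n^{1/3},\qquad\mathcal S(\alpha)=\Big\{x:\ \max_j|x_j|\le\alpha,\ |Z|\le\sigma(\alpha)\Big\}.$$

**Lemma 4.** *Let $\ell^7\le\alpha\le n^{3/5}$. From any state of $\mathcal S(\alpha)$, the process reaches $\mathcal S(\alpha/2)$ within $n^3$ steps with probability at least $\exp(-C\ell^8n^{1/3})$.*

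*Proof.* Write $\sigma=\sigma(\alpha)$. Tilt the hub by $\beta_0\operatorname{sgn}a$, where $\beta_0=\ell^3/\alpha$. Tilt the leaves by $-\beta\operatorname{sgn}Z$, in two phases:

- In the first phase, $\beta=\alpha^{-1/2}$. This phase lasts until $|Z|\le\sigma/2$.
- In the second phase, $\beta=\ell^3/\sigma$. This phase lasts $\lceil n\ell^2\rceil$ steps.

Abort if $|x_0|>2\alpha$, $|Z|>2\sigma$ or $|\Delta Z|>\sqrt\alpha\,\ell^2$, or after $n^3$ steps. Until then, the leaves lie in $[-2\alpha,2\alpha]$, $v\le8\alpha$, and $\varphi_0\le\min(2v,C\sigma/n)$. By Bernstein's inequality, the condition on $\Delta Z$ causes an abort with probability $o(1)$.

*First phase.* Barring an abort, the sign $s$ of $Z$ stays fixed. Since $\beta_0=o(\beta)$, the increment $s\Delta Z$ has mean at most $-\beta v/2$ and second moment at most $Cv$.

Let $\Theta$ be the expected sum of $v$ over the phase. Optional stopping gives $\beta\Theta/2\le\sigma+C\sqrt\Theta$, where the last term bounds the final increment. Hence $\Theta\le C\alpha n^{1/3}$.

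During this phase $Z$ is not a multiple of $N$, so $v\ge w/2$. The expected duration is thus at most $n^2$. The martingale part of $Z$ has variance $O(\Theta)=o(\sigma^2)$. By Doob's inequality, $|Z|$ stays below $2\sigma$ with probability $1-o(1)$.

*Second phase.* Here $\sum_t\varphi_0\le C\sigma\ell^2$. So the sum $\sum_t\operatorname{sgn}(Z)\xi_0$ has total drift at most $C\beta_0\sigma\ell^2=o(\sigma)$ and martingale variance $o(\sigma^2)$. By (18), the leaves increase $|Z|$ by at most $\sigma/\ell$ over any interval of constant sign. Just after a sign change, $|Z|\le|\Delta Z|=o(\sigma)$. With probability $1-o(1)$, throughout this phase,

$$|Z|\le\sigma/2+o(\sigma)\le\sigma(\alpha/2).$$

*The hub.* Over both phases,

$$\mathbb E\sum_t|\Delta Z|/N\le C\Theta/N+C\sqrt\alpha\,\ell^2=o(\alpha).$$

By (17),

$$|a'|\le\max\big\{2,\ \rho|a|-\operatorname{sgn}(a)\xi_0+|\Delta Z|/N\big\}.$$

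Iterate this bound, sum by parts, and apply (18) to the hub. With probability $1-o(1)$, we get $|a(t)|\le\rho^t|a(0)|+o(\alpha)$ at all times. Since $|a-x_0|=|Z|/N=O(1)$, the hub causes no abort. Moreover $|x_0|\le\alpha/4$ during the last half of the second phase.

*The leaves.* While $|x_0|\le\alpha/4$, the sum $\sum_i(|y_i|-\lfloor\alpha/2\rfloor)_+$ contracts in mean by a factor $1-w/2$ per step. It therefore vanishes at the end with probability $1-o(1)$.

The modified run thus ends in $\mathcal S(\alpha/2)$ with probability $1-o(1)$. Its cost is at most

$$C\Theta/\alpha+C(\ell^3/\sigma)^2\alpha n\ell^2+C\beta_0^2\sigma\ell^2\le C\ell^8n^{1/3}.\qquad∎$$

*Finishing.* Start in $\mathcal S(\alpha)$ with $\alpha=\ell^7$, and write $\sigma=\sigma(\alpha)$. First require all leaves to stay put, which has probability at least $e^{-C\alpha}$ per step.

Suppose $x_0\ne0$. If $x_0S\ge0$, then by (10) the hub reduces $|x_0|$ by one with probability at least $w$. If $x_0S<0$, it moves to $-x_0$ with probability at least $1/2$. So the hub reaches zero within $2\alpha$ steps, with the leaves unchanged, with probability at least $e^{-C\alpha^2}$.

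Next force the hub to stay at zero for $\lceil n\ell^2\rceil$ steps. Tilt the leaves by $-(\ell^3/\sigma)\operatorname{sgn}S$, and abort if $|S|>2\sigma$. Now $S'=\rho S+\sum_i\xi_i$. By (18) and Bernstein's inequality, an abort has probability $o(1)$. All leaves reach zero with probability $1-o(1)$, as above.

Forcing the hub costs $-\ln(1-w|S|)\le C\sigma/n$ per step. The total cost is again at most $C\ell^8n^{1/3}$.

*Starting and repeating.* Begin with $V\le n^3$ and wait $\lceil n\ell^2\rceil$ steps. By (3) and Hoeffding's inequality, with probability $1-o(1)$ the next $n^4$ steps all satisfy $\operatorname{osc}x\le n^{3/5}/2$ and $|\Delta Z|\le\sqrt n\,\ell$.

While this holds and $Z$ lies strictly between consecutive multiples of $N$, the martingale $Z$ has conditional variance at least $w/2$. This situation lasts $O(n^3)$ steps in expectation. So, with probability $1-o(1)$, the process reaches an integer translate of $\mathcal S(n^{3/5})$ within the $n^4$ steps.

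Apply Lemma 4 at most $\ell$ times, and then the finishing step. From any state with $V\le n^3$, consensus occurs within $n^5$ steps with probability at least $\exp(-C\ell^9n^{1/3})$.

By (2), $\mathbb EV\le2n^3$ after such an attempt, and $V$ has drift at most $-1$ above $n^3$. The expected wait for the next attempt is therefore at most $2n^3$. Summing over attempts proves (b). ∎

## VI. SATURATION

We now complete Theorem 3(a) for the saturated algorithm. The tail rows of $W$ are nonnegative, so only the hub is ever clipped. Lemma 2 is unchanged. So is (11), since $\operatorname{osc}x\le L$.

For a level strictly between $0$ and $L$, clipping does not affect whether the hub lands on that level. The potential $\Psi$ depends on the hub only through this event, so Section V-C applies as it stands.

By symmetry, it remains to treat level $0$. Replace $F$ by $-3x_0/2$, so that

$$\Psi=D-\gamma R+\tfrac32x_0.$$

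All states are nonnegative. Hence $\mathbb E\Delta D=w(nx_0-S)$ and $\Gamma\le2x_0+wS$. Lemma 2 gives

$$\mathbb E\Delta(D-\gamma R)\ge\big(nw-\tfrac14\big)x_0-\tfrac98wS+2c_2R.$$

In the barrier, $\delta n-3L/2\le D\le3\delta n+\gamma R\le n/8$, and $D/m-R\le S\le D$.

- If $x_0\ge1$, then $\Delta x_0\ge-x_0$. Thus $\mathbb E\Delta\Psi\ge(\frac14-o(1))x_0-7\delta+c_2R$.
- If $x_0=0$, then $\mathbb Ex_0'=wS$. Thus $\mathbb E\Delta\Psi\ge\frac38wS+2c_2R\ge c\delta+c_2R$.

In both cases $\mathbb E\Delta\Psi\ge c\,\Xi$. The new $F$ is bounded, so the exponential estimate of Lemma 3 and the crossing argument apply unchanged. ∎

## VII. CONCLUSION

A small SLEM does not guarantee fast termination of probabilistically quantized averaging. By (3), it still brings the states quickly to a noise floor. Negative weights can then sustain that noise for an exponentially long time, and without saturation the final value has exponentially large mean square error. On the networks of Theorem 2, no weight matrix with SLEM at most $1-\varepsilon$ avoids this. When exact agreement is required, Proposition 1 gives a reason to impose nonnegativity in the weight design, as in [3].

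Condition (5) is sufficient, and we do not claim that it is necessary. It remains open whether, for bounded degree and SLEM bounded away from one, total negative weight of order $N$ always forces exponential consensus time. We have also not proved Theorems 1 and 2 under saturation, or Theorem 3(b) for $m\ge2$.

## APPENDIX A
### PROOF OF PROPOSITION 1

If $x$ is not a consensus state, then $\|Wx\|_2<\|x\|_2$. Rounding every coordinate toward zero has positive probability and strictly decreases the integer $\|x\|_2^2$. This is the magnitude truncation argument from digital filter theory. It shows that consensus is reachable from every state.

By (2), $V$ has drift at most $-1$ outside a set that is finite modulo integer multiples of $\mathbf 1$. Foster's criterion gives $\mathbb ET<\infty$.

Before consensus, $V\ge1/2$. Summing (2) up to $T$ gives

$$\tfrac12(1-\rho^2)\,\mathbb ET\le\mathbb EV(x(0))+\mathbb E\sum_{t<T}\sum_j\varphi_j.$$

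The first term on the right is at most $NL^2/4$. The process $N\bar x(t)$ is a martingale with conditional variance $\sum_j\varphi_j$, so the second term equals $N^2\,\mathrm{MSE}$. This proves (4).

If $W$ is nonnegative, the martingale $\bar x(t)$ stays in $[0,L]$. Hence $\mathrm{MSE}\le L^2/4$, and (4) gives the last claim. ∎

## APPENDIX B
### PROOF OF LEMMA 1

Let $s\le M/2$ and $k=\lceil(1+\kappa)s\rceil$. Any $k$ specified edges within a set of $s$ nodes are all present with probability at most $(2d/M)^k$. The expected number of $s$-sets spanning at least $k$ edges is therefore at most

$$\binom Ns\binom{\binom s2}k\Big(\frac{2d}M\Big)^k\le\big(C(s/N)^\kappa\big)^s.$$

For small $\delta$, the sum over $s\le\delta N$ tends to zero. The expected number of merged edges is bounded as $M\to\infty$.

On vectors that are constant on clusters, the lift acts as $W_H$. For the orthogonal complement we use a consequence of [13]. For fixed $d\ge3$, the sum of $d$ independent uniform $M\times M$ permutation matrices has norm at most $2\sqrt{d-1}+o(1)$ on $\mathbf 1^\perp$, with probability tending to one. On vectors with zero sum in every cluster, the $(a,b)$ off-diagonal block of the lift thus has norm at most $3|(W_H)_{ab}|/\sqrt d$. Summing the block norms along a row gives (9). ∎
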